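# Global Convergence of a Safeguarded Inexact Low-Rank Newton-ADI Method for Stabilizable and Detectable Riccati Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem of Benner, Heinkenschloss, Saak, and Weichelt for the inexact Kleinman–Newton method with line search assumes that every inexact step exists, that the step sizes stay away from zero, and that the iterates are eventually stabilizing. We show that the third assumption is superfluous, and that neither of the other two can then be omitted. We therefore add inexpensive safeguards, chiefly a damped step that limits the change of the feedback. For stabilizable and detectable data, the safeguarded low-rank Newton-ADI method is well defined and converges to the stabilizing solution from every positive semi-definite initial matrix. In particular, it can be started from zero for an unstable system. Apart from the usual requirements, the ADI shifts only need to satisfy the non-Blaschke condition. After a bounded number of steps, independent of the shifts, all iterates are stabilizing and all steps are full, and the usual forcing parameters give superlinear or quadratic convergence. All results are for exact arithmetic.

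## 1 Introduction

We study the global convergence of inexact Kleinman–Newton methods for the continuous-time algebraic Riccati equation (CARE)

$$\mathcal R(X)=C^TC+A^TX+XA-XBB^TX=0, \tag{1.1}$$

where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times r}$, and $C\in\mathbb R^{p\times n}$. Step $k$ of such a method computes an approximate solution of the Lyapunov equation

$$(A^{(k)})^TX+XA^{(k)}=-GG^T,\qquad A^{(k)}=A-BB^TX^{(k)},\quad G=[\,C^T\,|\,X^{(k)}B\,]. \tag{1.2}$$

For $p+r\ll n$, a standard solver for (1.2) is the low-rank ADI iteration.

With exact solves, a stabilizing initial matrix yields stabilizing iterates and convergence, see Kleinman [14]. Benner and Byers [2] added a line search. Feitzinger et al. [9] treat inexact solves under semi-definiteness conditions on the Lyapunov residual. Benner, Heinkenschloss, Saak, and Weichelt [3] observed that low-rank solvers generally violate these conditions, and gave a convergence theorem that avoids them [3, Thm. 10]. That theorem makes three assumptions on the computed sequence: the inexact steps exist, the step sizes are bounded away from zero, and $A^{(k)}$ is stable for all large $k$. Well-posedness is left open in [3], and the extension to descriptor systems [4, Thm. 6] keeps the three assumptions.

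Later results on stability require small errors. Palitta [18] obtains stabilizing iterates for a projected variant if $A$ is negative definite, the Lyapunov residuals are small, and $B$, $C$ satisfy further conditions. Pang et al. [19] prove robustness to small errors when the initial feedback is stabilizing, and Rodríguez et al. [20] give explicit local constants in discrete time. If no stabilizing feedback is known, one is usually computed first by another process, such as value iteration [6, 20], continuation in a shift of $A$ [11], or a finite-horizon problem [23]. One can also abandon Newton's method in favor of Riccati ADI iterations [1, 16, 17].

Our approach is to let the Newton iterates be non-stabilizing. The key observation is that a sufficiently long ADI run on (1.2) gives a descent direction for a convex measure of the error, *even if the ADI iteration diverges*. For stabilizable $(A,B)$ and detectable $(C,A)$ we prove the following.

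1. In [3, Thm. 10], the stability assumption can be deleted, and the lower bound on the step sizes can be weakened to divergence of their sum (Corollary 8). The unmodified method can, however, break down or stall, even for stable $A$ (Examples 17 and 18).
2. With safeguards that need no knowledge of problem-dependent constants, all three assumptions disappear, and so does the need for a stabilizing initial matrix. The method converges from every $X^{(0)}\succeq0$, for all admissible ADI shifts, and keeps the local rates of the inexact Newton method. This is our main result, Theorem 9.
3. A variant with a prescribed number of ADI steps, a suitable fixed damping radius, and sufficiently many shifts reaches the region of fast convergence within an explicit number of Newton steps. This number involves neither $n$ nor $\|A\|$ (Theorem 15).

Section 2 derives a global error bound for the CARE. Section 3 presents the safeguarded method and its convergence proof. The required properties of the ADI iteration for possibly unstable matrices are proved in Section 4. Section 5 contains the step count and comments on the implementation, and Section 6 gives the two counterexamples.

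**Notation.** We write $\langle M,N\rangle=\operatorname{tr}(M^TN)$. The spectral, Frobenius, and trace norms are $\|M\|_2\le\|M\|_F\le\|M\|_{\rm tr}$, and $\succeq$ is the semi-definite order. A matrix is stable if its eigenvalues lie in the open left half plane $\mathbb C^-$. For symmetric $M$ with negative part $M_-\succeq0$,

$$\|M\|_{\rm tr}=\operatorname{tr}M+2\operatorname{tr}M_-,\qquad \operatorname{tr}M_-\le\operatorname{tr}P\quad\text{if } M\succeq-P,\ P\succeq0. \tag{1.3}$$

The inequality follows by compressing $M\succeq-P$ to the range of $M_-$.

## 2 The Riccati Equation

We work under the standard hypothesis.

**Assumption 1** *The pair $(A,B)$ is stabilizable and the pair $(C,A)$ is detectable.*

Under Assumption 1, the CARE has exactly one solution $X_*\succeq0$, and $A_*=A-BB^TX_*$ is stable [15]. For symmetric $E$,

$$\mathcal R(X_*+E)=A_*^TE+EA_*-EBB^TE. \tag{2.1}$$

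Let $H\succ0$ solve $A_*H+HA_*^T=-I$. This matrix is familiar from the sensitivity analysis of Hewer and Kenney [10]. It satisfies

$$\langle H,A_*^TE+EA_*\rangle=-\operatorname{tr}E. \tag{2.2}$$

For $D_1,D_2\in\mathbb R^{n\times r}$ we set $\langle D_1,D_2\rangle_H=\operatorname{tr}(D_1^THD_2)$ and denote the induced norm by $\|\cdot\|_H$.

Since $(A^T,C^T)$ is stabilizable and $BB^T+I\succ0$, the dual equation

$$AY+YA^T-YC^TCY+BB^T+I=0$$

has a solution $Y\succeq0$. If $Yv=0$, then $v^T(BB^T+I)v=0$, so $Y\succ0$. Multiplying the dual equation by $Y^{-1}$ on both sides gives $\mathcal R(-Y^{-1})=Y^{-2}$. By (2.1), the matrix $\Delta=X_*+Y^{-1}\succ0$ therefore obeys

$$A_*^T\Delta+\Delta A_*+\Delta BB^T\Delta=-Y^{-2}. \tag{2.3}$$

The analysis uses the constants

$$b=\|B\|_2,\qquad \kappa=\|H\|_2,\qquad \omega=\frac1{4\kappa b^2},\qquad c=\|H\|_F+2\|Y\|_2^2\operatorname{tr}\Delta .$$

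In the trivial case $B=0$, let $b$ be any positive number.

**Lemma 2** *Let Assumption 1 hold. If $X\succeq0$ and $\mathcal R(X)\preceq tI$ with $t\ge0$, then $X\succeq X_*-t\|Y\|_2^2\,\Delta$.*

*Proof.* Put $Z_\theta=X_*-\theta\Delta$. For $\theta\in[0,1]$, equations (2.1) and (2.3) give

$$\mathcal R(Z_\theta)=\theta Y^{-2}+\theta(1-\theta)\Delta BB^T\Delta\succeq\theta\|Y\|_2^{-2}I .$$

Let $\theta$ be the smallest nonnegative number with $X\succeq Z_\theta$. Since $Z_1=-Y^{-1}$, we have $\theta\le1$. If $\theta=0$, we are done. Otherwise $X-Z_\theta$ is singular, so $Xv=Z_\theta v$ for some unit vector $v$. The number $v^T\mathcal R(X)v$ depends on $X$ only through $Xv$. Hence $t\ge v^T\mathcal R(X)v=v^T\mathcal R(Z_\theta)v\ge\theta\|Y\|_2^{-2}$. □

We measure the error by the convex function

$$\Psi(X)=\|X-X_*\|_{\rm tr}+2\|(X-X_*)B\|_H^2 .$$

Residual bounds for the CARE, such as those in [13, 22], are local. The next one holds on the whole semi-definite cone.

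**Theorem 3** *If Assumption 1 holds, every $X\succeq0$ satisfies*

$$\|X-X_*\|_{\rm tr}\le c\|\mathcal R(X)\|_F,\qquad \Psi(X)\le2c\|\mathcal R(X)\|_F .$$

*Proof.* Let $E=X-X_*$. By (2.1) and (2.2),

$$\operatorname{tr}E+\|EB\|_H^2=-\langle H,\mathcal R(X)\rangle\le\|H\|_F\|\mathcal R(X)\|_F .$$

Lemma 2 and (1.3) give $\operatorname{tr}E_-\le\|\mathcal R(X)\|_F\|Y\|_2^2\operatorname{tr}\Delta$. Thus $\|E\|_{\rm tr}+\|EB\|_H^2\le c\|\mathcal R(X)\|_F$, which implies both claims. □

In the opposite direction, (2.1) yields

$$\|\mathcal R(X_*+E)\|_F\le2\|A_*\|_2\|E\|_{\rm tr}+b^2\|E\|_{\rm tr}^2. \tag{2.4}$$

## 3 The Inexact Kleinman–Newton Method with Line Search and Damping

This section recalls the method of [3], adds the safeguards, and proves convergence.

### 3.1 Derivation of the Method

Write $R_k=\|\mathcal R(X^{(k)})\|_F$. A symmetric trial solution $\widetilde X^{(k+1)}$ of (1.2) defines the step and the Lyapunov residual

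$$S^{(k)}=\widetilde X^{(k+1)}-X^{(k)},\qquad L^{(k+1)}=(A^{(k)})^T\widetilde X^{(k+1)}+\widetilde X^{(k+1)}A^{(k)}+GG^T .$$

Expanding (1.1) gives

$$\mathcal R(X^{(k)}+\lambda S^{(k)})=(1-\lambda)\mathcal R(X^{(k)})+\lambda L^{(k+1)}-\lambda^2S^{(k)}BB^TS^{(k)}. \tag{3.1}$$

Fix $\bar\eta\in(0,1)$ and $\alpha\in(0,1-\bar\eta)$. The *basic method* [3, Alg. 1] selects $\eta_k\in(0,\bar\eta]$ and a trial solution with

$$\|L^{(k+1)}\|_F\le\eta_kR_k. \tag{3.2}$$

It then sets $X^{(k+1)}=X^{(k)}+\lambda_kS^{(k)}$, where $\lambda_k>0$ is chosen so that

$$R_{k+1}\le(1-\alpha\lambda_k)R_k. \tag{3.3}$$

By (3.1) and (3.2), all sufficiently small $\lambda_k$ satisfy (3.3).

If $A^{(k)}$ is unstable, there may be no semi-definite trial solution with (3.2). The remedy proposed in [3, Sec. 5.4] ends in a restart with nearly exact solves. We use the divergent inner iteration instead. Choose any positive sequences with

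$$\tau_\nu\to0,\qquad M_0\le M_1\le\cdots\to\infty,\qquad h_\nu\to0,\qquad\sum_{\nu=0}^\infty h_\nu=\infty, \tag{3.4}$$

for example $\tau_\nu=\tau_0/(\nu+1)$, $M_\nu=(\nu+1)M_0$, and $h_\nu=h_0/\sqrt{\nu+1}$. The index $\nu$ counts the damped steps taken so far. The inner iteration must return a matrix $\widetilde X^{(k+1)}\succeq0$ that satisfies the forcing condition

$$\|L^{(k+1)}\|_F\le\min\{\eta_kR_k,\tau_\nu\} \tag{3.5a}$$

or the growth condition

$$L^{(k+1)}\succeq0\quad\text{and}\quad\operatorname{tr}S^{(k)}\ge M_\nu . \tag{3.5b}$$

For ADI iterates, $L^{(k+1)}\succeq0$ holds automatically. If (3.5a) holds, we look for $\lambda\in[\lambda_{\min},1]$ with

$$\|\mathcal R(X^{(k)}+\lambda S^{(k)})\|_F\le(1-\alpha\lambda)\rho_k,\qquad\rho_k=\min_{j\le k}R_j . \tag{3.6}$$

This is condition (3.3) as long as the residuals have decreased monotonically. The search must accept $\lambda=1$ if this value satisfies (3.6). Otherwise it can be any finite procedure, such as the Armijo rule or an exact line search, and it is allowed to fail. If (3.5a) does not hold or the search fails, we take a damped step that changes the feedback $X^{(k)}B$ by at most $h_\nu$.

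---

**Algorithm 1** Safeguarded inexact Kleinman–Newton method

**Input:** $A,B,C$, $X^{(0)}\succeq0$, $\bar\eta\in(0,1)$, $\alpha\in(0,1-\bar\eta)$, $\lambda_{\min}\in(0,1]$, and sequences with (3.4).

Set $\nu=0$. For $k=0,1,\dots$:

1. If $R_k=0$, return $X^{(k)}$. Otherwise select $\eta_k\in(0,\bar\eta]$.
2. Compute $\widetilde X^{(k+1)}\succeq0$ that satisfies (3.5a) or (3.5b).
3. *Regular step.* If (3.5a) holds, search for $\lambda_k\in[\lambda_{\min},1]$ with (3.6), trying $\lambda_k=1$ first.
4. *Damped step.* If line 3 gave no step size, set $\lambda_k=\min\{1,h_\nu/\|S^{(k)}B\|_F\}$ and increase $\nu$ by one.
5. Set $X^{(k+1)}=X^{(k)}+\lambda_kS^{(k)}$.

---

Here and below, $h/0=\infty$. Since $\lambda_k\in(0,1]$, all iterates are positive semi-definite. Comparison with the best earlier residual is borrowed from watchdog methods [8]. Step lengths that tend to zero and have divergent sum are classical in subgradient methods [21].

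### 3.2 Damped Steps

Assumption 1 holds throughout this subsection, and we drop the index $k$. Let $X$ and $\widetilde X$ be arbitrary symmetric matrices, with $G$, $S$, and $L$ as above. Put

$$A_X=A-BB^TX,\quad E=X-X_*,\quad\widetilde E=\widetilde X-X_*,\quad D=EB,\quad\widetilde D=\widetilde EB,\quad e=\|\widetilde E\|_{\rm tr}.$$

We judge the trial solution by its *defect*

$$\varepsilon=2\operatorname{tr}\widetilde E_--\langle H,L\rangle .$$

This measure is one-sided. It does not penalize a large positive semi-definite residual, nor a trial solution far above $X_*$.

**Lemma 4** *The defect satisfies*

$$e+2\langle D,\widetilde D\rangle_H=\|D\|_H^2+\varepsilon. \tag{3.7}$$

*If $\widetilde X\succeq0$, then $\varepsilon\le c\|L\|_F$. If $\widetilde X\succeq0$ and $L\succeq0$, then also $\varepsilon\le2\operatorname{tr}X_*$.*

*Proof.* Equation (3.1) with $\lambda=1$ reads $\mathcal R(\widetilde X)=L-SBB^TS$. For the particular trial solution $X_*$, this becomes

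$$A_X^TX_*+X_*A_X+GG^T=DD^T. \tag{3.8}$$

Since $A_X=A_*-BD^T$, it follows that

$$L=A_*^T\widetilde E+\widetilde EA_*-D\widetilde D^T-\widetilde DD^T+DD^T .$$

By (2.2), $\langle H,L\rangle=-\operatorname{tr}\widetilde E-2\langle D,\widetilde D\rangle_H+\|D\|_H^2$. Together with (1.3), this is (3.7).

Now let $\widetilde X\succeq0$. Because $\mathcal R(\widetilde X)\preceq L\preceq\|L\|_FI$, Lemma 2 gives $\operatorname{tr}\widetilde E_-\le\|L\|_F\|Y\|_2^2\operatorname{tr}\Delta$. Hence $\varepsilon\le c\|L\|_F$. Finally, $\widetilde E\succeq-X_*$ gives $\operatorname{tr}\widetilde E_-\le\operatorname{tr}X_*$, and $L\succeq0$ gives $\langle H,L\rangle\ge0$. □

The next lemma is the central estimate. It does not require $A_X$ to be stable or $S$ to be of moderate size.

**Lemma 5** *(i) For all $\lambda\in[0,1]$,*

$$\Psi(X+\lambda S)\le\Psi(X)-\lambda\big(\Psi(X)+e\big)+2\lambda\varepsilon+2\kappa\lambda^2\|SB\|_F^2 .$$

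*(ii) Let $0<h\le b\omega$ and $\lambda=\min\{1,h/\|SB\|_F\}$. Let $\delta>0$ satisfy $8\varepsilon\le\delta+e$. Then*

$$\Psi(X+\lambda S)\le\begin{cases}\Psi(X)-\frac14\min\{h/b,\delta\}&\text{if }\Psi(X)\ge\delta,\\ \delta&\text{if }\Psi(X)\le\delta.\end{cases}$$

*Proof.* (i) We have $SB=\widetilde D-D$. By (3.7),

$$\begin{aligned}\|D+\lambda SB\|_H^2&=(1-2\lambda)\|D\|_H^2+2\lambda\langle D,\widetilde D\rangle_H+\lambda^2\|SB\|_H^2\\&=(1-\lambda)\|D\|_H^2-\lambda e+\lambda\varepsilon+\lambda^2\|SB\|_H^2 .\end{aligned}$$

Add twice this identity to the inequality $\|E+\lambda S\|_{\rm tr}\le(1-\lambda)\|E\|_{\rm tr}+\lambda e$, and use $\|SB\|_H^2\le\kappa\|SB\|_F^2$.

(ii) Write $\psi=\Psi(X)$. We have $\lambda\|SB\|_F\le h$ and $\|SB\|_F\le b(\psi+e)$. Hence

$$2\kappa\lambda^2\|SB\|_F^2\le2\kappa bh\,\lambda(\psi+e)\le\tfrac\lambda2(\psi+e),$$

and (i) gives

$$\Psi(X+\lambda S)\le\psi-\tfrac\lambda2(\psi+e)+\tfrac\lambda4(\delta+e).$$

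If $\psi\le\delta$, the right-hand side is at most $(1-\lambda/2)\delta+\lambda\delta/4\le\delta$. If $\psi\ge\delta$, it is at most $\psi-\frac\lambda4(\psi+e)$. In the latter case, $\lambda(\psi+e)\ge\delta$ when $\lambda=1$, and $\lambda(\psi+e)\ge\lambda\|SB\|_F/b=h/b$ when $\lambda<1$. □

Identity (3.7) also describes the local behavior.

**Lemma 6** *If $\|E\|_{\rm tr}\le\omega$, then $A_X$ is stable and $e\le\|E\|_{\rm tr}^2/(2\omega)+2\varepsilon$.*

*Proof.* Since $\|BD^TH\|_2\le\kappa b^2\omega=1/4$, we have $A_XH+HA_X^T\preceq-I/2$. As $H\succ0$, the matrix $A_X$ is stable. Moreover, $2|\langle D,\widetilde D\rangle_H|\le2\kappa b^2\omega e=e/2$ and $\|D\|_H^2\le\|E\|_{\rm tr}^2/(4\omega)$. Insert these bounds into (3.7). □

### 3.3 Convergence

We first recall the known result for the basic method.

**Theorem 7 ([3, Thm. 10])** *Let Assumption 1 hold. Suppose that in every step of the basic method there is a trial solution $\widetilde X^{(k+1)}\succeq0$ with (3.2), and that $\inf_k\lambda_k>0$. Then $R_k\to0$. If, moreover, $A^{(k)}$ is stable and $X^{(k)}\succeq0$ for all $k\ge K_0$, then $X^{(k)}\to X_*$.*

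Theorem 3 sharpens this without any change to the method.

**Corollary 8** *Let Assumption 1 hold. Suppose that the basic method generates an infinite sequence with $X^{(k)}\succeq0$ for $k\ge K_0$. Then*

$$\|X^{(k)}-X_*\|_{\rm tr}\le cR_0\exp\Big(-\alpha\sum_{j<k}\lambda_j\Big),\qquad k\ge K_0 .$$

*In particular, if $\sum_k\lambda_k=\infty$, then $X^{(k)}\to X_*$ and $A^{(k)}$ is stable for all large $k$.*

*Proof.* By (3.3), $R_{k+1}\le \exp(-\alpha\lambda_k)R_k$. Apply Theorem 3 and Lemma 6. □

Section 6 shows that the existence of the steps and the divergence of $\sum_k\lambda_k$ can both fail for the basic method. Algorithm 1 needs no such assumptions.

**Theorem 9** *Let Assumption 1 hold, and let $X^{(0)}\succeq0$ be arbitrary. Then Algorithm 1 has the following properties.*

*(i) Every step can be carried out. For any infinite sequence of shifts that is admissible for $(A^{(k)})^T$ (Definition 11), the low-rank ADI iteration yields a trial solution for line 2 after finitely many steps.*

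*(ii) There is an integer $N$ such that, in every step $k\ge N$, the matrix $A^{(k)}$ is stable, the step is regular with $\lambda_k=1$, and*

$$R_{k+1}\le\eta_kR_k+13b^2c^2R_k^2\le(1-\alpha)R_k. \tag{3.9}$$

*The integer $N$ depends only on $A,B,C,R_0,\bar\eta,\alpha,\lambda_{\min}$, and the sequences (3.4). It does not depend on the inner solver, the shifts, the choice of the $\eta_k$, or the line search.*

*(iii) Either the algorithm returns $X_*$ after finitely many steps, or $X^{(k)}\to X_*$. The convergence is q-superlinear if $\eta_k\to0$, and q-quadratic if $\eta_k=O(R_k)$.*

*Proof.* (i) This is Lemma 12 below, applied with $\tau=\min\{\eta_kR_k,\tau_\nu\}>0$ and $M=M_\nu+\operatorname{tr}X^{(k)}$.

(ii) Define

$$\rho_*=\min\Big\{\frac\omega c,\ \frac{M_0}{2c},\ \frac{1-\alpha-\bar\eta}{13b^2c^2}\Big\}.$$

*Local phase.* Suppose that $0<R_k=\rho_k\le\rho_*$, and use the notation of Section 3.2 for step $k$. Theorem 3 gives $\|E\|_{\rm tr}\le cR_k\le\omega$, so $A^{(k)}$ is stable by Lemma 6. Thus (1.2) has an exact solution $\widehat X\succeq0$. Its defect is nonpositive by Lemma 4, and Lemma 6 gives $\|\widehat X-X_*\|_{\rm tr}\le cR_k/2$.

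If $L\succeq0$, then $(A^{(k)})^T(\widehat X-\widetilde X)+(\widehat X-\widetilde X)A^{(k)}=-L$ implies $\widetilde X\preceq\widehat X$. Consequently,

$$\operatorname{tr}S\le\operatorname{tr}(\widehat X-X^{(k)})\le\tfrac32cR_k<M_0\le M_\nu .$$

So (3.5b) is impossible, and (3.5a) holds. Lemmas 4 and 6 now give $\varepsilon\le cR_k$ and $e\le\frac52cR_k$. Hence $\|SB\|_F\le\frac72bcR_k$. By (3.1) and the choice of $\rho_*$,

$$\|\mathcal R(\widetilde X)\|_F\le\|L\|_F+\|SB\|_F^2\le\eta_kR_k+13b^2c^2R_k^2\le(1-\alpha)\rho_k .$$

Therefore the full step is accepted, (3.9) holds, and $R_{k+1}=\rho_{k+1}\le\rho_*$.

The first index with $R_k\le\rho_*$ automatically satisfies $R_k=\rho_k$. By induction, the assertions of (ii) hold from that index on. It remains to show that this index exists and to bound it.

*Global phase.* Suppose that $R_k>\rho_*$ for $k=0,\dots,m$, and consider the steps $k=0,\dots,m-1$. Put $\vartheta=1-\alpha\lambda_{\min}$. By (3.6), the $j$-th regular step produces a residual norm of at most $\vartheta^jR_0$. Hence at most $\log(R_0/\rho_*)/(\alpha\lambda_{\min})$ of the $m$ steps are regular. We now bound the number $d$ of damped steps.

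Choose $\delta>0$ with $2\|A_*\|_2\delta+b^2\delta^2\le\rho_*$. By (2.4), $\Psi(X^{(k)})>\delta$ for all $k\le m$. Choose $\nu_0$ such that

$$h_\nu\le b\min\{\omega,\delta\},\qquad8c\tau_\nu\le\delta,\qquad M_\nu\ge17\operatorname{tr}X_*\qquad\text{for all }\nu\ge\nu_0 .$$

We estimate the change of $\Psi$ for three kinds of steps.

a) *Damped steps with $\nu\ge\nu_0$.* If (3.5a) holds, Lemma 4 gives $8\varepsilon\le8c\tau_\nu\le\delta$. If (3.5b) holds, then $X^{(k)}\succeq0$ and Lemma 4 give

$$e\ge\operatorname{tr}\widetilde X-\operatorname{tr}X_*\ge\operatorname{tr}S-\operatorname{tr}X_*\ge16\operatorname{tr}X_*\ge8\varepsilon .$$

In both cases Lemma 5(ii) applies, and $\Psi$ decreases by at least $h_\nu/(4b)$.

b) *Damped steps with $\nu<\nu_0$.* Lemma 4 gives $\varepsilon\le c\tau_\nu+2\operatorname{tr}X_*$. By Lemma 5(i), $\Psi$ increases by at most $2c\tau_\nu+4\operatorname{tr}X_*+2\kappa h_\nu^2$.

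c) *Regular steps.* The $j$-th regular step increases $\Psi$ by at most its new value. By Theorem 3, this value is at most $2c\vartheta^jR_0$.

Since $\Psi(X^{(0)})\le2cR_0$ and $\Psi(X^{(m)})\ge0$, summation yields

$$\frac1{4b}\sum_{\nu=\nu_0}^{d-1}h_\nu\le\frac{2cR_0}{\alpha\lambda_{\min}}+\sum_{\nu<\nu_0}\big(2c\tau_\nu+4\operatorname{tr}X_*+2\kappa h_\nu^2\big). \tag{3.10}$$

Because $\sum_\nu h_\nu=\infty$, this bounds $d$, and hence $m$, in terms of the stated quantities.

(iii) If $R_k=0$, then $X^{(k)}=X_*$ by Theorem 3. If this never happens, (3.9) gives $R_k\to0$, and Theorem 3 gives $X^{(k)}\to X_*$. By Theorem 3 and (2.4), the quotient $R_k/\|X^{(k)}-X_*\|_{\rm tr}$ stays between two positive constants. The rates therefore follow from (3.9), as for general inexact Newton methods [12]. □

**Remark 10** *For $k\ge N$, the counter $\nu$ is constant. As $R_k\to0$, conditions (3.5a) and (3.6) eventually coincide with (3.2) and (3.3). From then on, Algorithm 1 is the basic method, and all assumptions of Theorem 7 hold as consequences.*

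## 4 ADI Method

The low-rank ADI method is normally applied to $FX+XF^T=-GG^T$ with stable $F$. We need it for an arbitrary real matrix $F$, namely $F=(A^{(k)})^T$.

**Definition 11** *A finite or infinite sequence of shifts $q_j\in\mathbb C^-$ is admissible for $F$ if all $F+q_jI$ are nonsingular, the non-real shifts occur in consecutive conjugate pairs, and, in the infinite case,*

$$\sum_{j}\frac{|\operatorname{Re}q_j|}{1+|q_j|^2}=\infty. \tag{4.1}$$

*An index $\ell$ is complete if the list $q_1,\dots,q_\ell$ does not split a pair.*

Nonsingularity excludes at most $n$ points, and none if $F$ is stable. Condition (4.1) is the non-Blaschke condition, used for Riccati ADI by Massoudi et al. [17]. It holds whenever the shifts stay in a compact subset of $\mathbb C^-$, for instance if a finite list is repeated.

We use the residual formulation of Benner et al. [5]. With $W_0=G$ and $s_j=-2\operatorname{Re}q_j$, let

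$$V_j=(F+q_jI)^{-1}W_{j-1},\qquad W_j=(F-\bar q_jI)V_j,\qquad\widetilde X_\ell=\sum_{j=1}^\ell s_jV_jV_j^H. \tag{4.2}$$

For complex matrices $P,Q$ of equal size, expansion shows that

$$(P-\bar q_jQ)(P-\bar q_jQ)^H-(P+q_jQ)(P+q_jQ)^H=s_j(PQ^H+QP^H). \tag{4.3}$$

Taking $P=FV_j$ and $Q=V_j$ and summing over $j$ gives the residual formula of [5],

$$L_\ell:=F\widetilde X_\ell+\widetilde X_\ell F^T+GG^T=W_\ell W_\ell^H\succeq0. \tag{4.4}$$

No stability has been used. For complete $\ell$, the matrix $W_\ell$ is real. By (4.4), so is $\widetilde X_\ell$ whenever the Lyapunov operator of $F$ is invertible. Such $F$ are dense, so by continuity $\widetilde X_\ell$ is real in all cases. Clearly $\widetilde X_\ell\succeq0$.

**Lemma 12** *Let $(q_j)$ be an infinite admissible sequence for $F$, and let $\tau,M>0$. Then some complete index $\ell$ satisfies $\|L_\ell\|_F\le\tau$ or $\operatorname{tr}\widetilde X_\ell\ge M$.*

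*Proof.* Suppose that $\|L_\ell\|_F>\tau$ for all complete $\ell$. For these indices, $\|W_\ell\|_F^2\ge\|L_\ell\|_F>\tau$, and so

$$s_{\ell+1}\|V_{\ell+1}\|_F^2\ge\frac{s_{\ell+1}\|W_\ell\|_F^2}{\|F+q_{\ell+1}I\|_2^2}\ge\frac{2\tau}{1+\|F\|_2^2}\cdot\frac{|\operatorname{Re}q_{\ell+1}|}{1+|q_{\ell+1}|^2}.$$

The shifts $q_{\ell+1}$ with complete $\ell$ include all real shifts and one member of each pair. By (4.1), $\operatorname{tr}\widetilde X_\ell=\sum_{j\le\ell}s_j\|V_j\|_F^2\to\infty$. □

This completes the proof of Theorem 9. The next result shows that the defect of an ADI iterate is controlled by the quality of the shifts for $A_*$, uniformly in the current iterate. It is motivated by the interpretation of ADI iterates as truncated costs in [17]. The bound resembles known formulas for the Riccati differential equation [7].

**Theorem 13** *Let Assumption 1 hold and let $X$ be symmetric. Put $F=A_X^T$ and $G=[\,C^T\,|\,XB\,]$, let $q_1,\dots,q_\ell$ be admissible for $F$, and define*

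$$\Phi=\prod_{j=1}^\ell(A_*-\bar q_jI)(A_*+q_jI)^{-1},\qquad\Gamma=X_*+X_*YX_* .$$

*Then*

$$\widetilde X_\ell\succeq X_*-\Phi^T\Gamma\Phi, \tag{4.5}$$

*and the defect of $\widetilde X_\ell$ is at most $2\operatorname{tr}(\Phi^T\Gamma\Phi)$. Moreover,*

$$\|\Phi\|_2^2\le\kappa\|H^{-1}\|_2\exp\Big(-\sum_{j=1}^\ell\frac{s_j}{\kappa\|A_*+q_jI\|_2^2}\Big). \tag{4.6}$$

*Proof.* Fix $x_0\in\mathbb R^n$ and define

$$z_j=(A_X+q_jI)^{-1}x_{j-1},\qquad x_j=(A_X-\bar q_jI)z_j .$$

Rational functions of $A_X$ commute, so $V_j^Tx_0=G^Tz_j$. Hence $x_0^T\widetilde X_\ell x_0=\sum_js_j\|G^Tz_j\|_2^2$. By (4.3) with $P=A_Xz_j$ and $Q=z_j$, and by (3.8),

$$x_j^HX_*x_j-x_{j-1}^HX_*x_{j-1}=s_jz_j^H(A_X^TX_*+X_*A_X)z_j=s_j\big(\|D^Tz_j\|_2^2-\|G^Tz_j\|_2^2\big).$$

The vector $x_\ell$ is real, and summation gives

$$x_0^T(\widetilde X_\ell-X_*)x_0=\sum_{j=1}^\ell s_j\|D^Tz_j\|_2^2-x_\ell^TX_*x_\ell. \tag{4.7}$$

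Let $\hat z_j,\hat x_j$ be generated from the same $x_0$ with $A_*$ in place of $A_X$, so that $\hat x_\ell=\Phi x_0$. Put

$$\zeta_j=z_j-\hat z_j,\qquad\xi_j=x_j-\hat x_j,\qquad f_j=A_*\zeta_j-BD^Tz_j .$$

Then $\xi_0=0$, $\xi_{j-1}=f_j+q_j\zeta_j$, and $\xi_j=f_j-\bar q_j\zeta_j$. By (4.3) and (2.3),

$$\begin{aligned}\xi_j^H\Delta\xi_j-\xi_{j-1}^H\Delta\xi_{j-1}&=2s_j\operatorname{Re}(\zeta_j^H\Delta f_j)\\&\le s_j\big(-\|B^T\Delta\zeta_j\|_2^2-2\operatorname{Re}(\zeta_j^H\Delta BD^Tz_j)\big)\le s_j\|D^Tz_j\|_2^2 .\end{aligned}$$

So the sum in (4.7) is at least $\xi_\ell^T\Delta\xi_\ell$. Inserting $x_\ell=\hat x_\ell+\xi_\ell$ and $\Delta=X_*+Y^{-1}$, and completing the square, we obtain

$$x_0^T(\widetilde X_\ell-X_*)x_0\ge\xi_\ell^TY^{-1}\xi_\ell-2\xi_\ell^TX_*\hat x_\ell-\hat x_\ell^TX_*\hat x_\ell\ge-\hat x_\ell^T\Gamma\hat x_\ell .$$

This proves (4.5). The bound on the defect follows from (1.3) and (4.4).

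For (4.6), run (4.2) with $F=A_*^T$ and any real vector $W_0$. Then $W_\ell=\Phi^TW_0$. By (4.3) and $A_*H+HA_*^T=-I$,

$$W_j^HHW_j=W_{j-1}^HHW_{j-1}-s_j\|V_j\|_2^2\le\Big(1-\frac{s_j}{\kappa\|A_*+q_jI\|_2^2}\Big)W_{j-1}^HHW_{j-1}.$$

Iterate this estimate, using $1-t\le\exp(-t)$ and $\|H^{-1}\|_2^{-1}I\preceq H\preceq\kappa I$. □

**Remark 14** *Assumption 1 cannot be weakened in Theorem 9. Stabilizability is needed for a stabilizing solution to exist. If detectability fails, there is $v\ne0$ with $Av=\mu v$, $Cv=0$, and $\operatorname{Re}\mu\ge0$. Then $X^{(k)}v=0$ implies $A^{(k)}v=\mu v$ and $G^Tv=0$. Hence $V_j^Tv=0$ for all $j$, and $X^{(k+1)}v=0$. Starting from $X^{(0)}=0$, the Newton-ADI iterates therefore cannot converge to a stabilizing matrix.*

## 5 Damped Low-Rank Newton-ADI Method

We now combine the damped step with Theorem 13 and then discuss the cost of the safeguards.

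### 5.1 Prescribed Number of ADI Steps

Theorem 13 allows us to dispense with residual tests and with the line search. In step $k$, choose a finite list of shifts that is admissible for $(A^{(k)})^T$. Let $\widetilde X^{(k+1)}$ be the resulting ADI iterate for (1.2), and set

$$X^{(k+1)}=X^{(k)}+\lambda_kS^{(k)},\qquad\lambda_k=\min\{1,h_k/\|S^{(k)}B\|_F\}, \tag{5.1}$$

with radii $h_k>0$. Let $\Phi_k$ be the matrix of Theorem 13 for these shifts, and put $\varepsilon_k=2\operatorname{tr}(\Phi_k^T\Gamma\Phi_k)$. For shifts from a fixed compact subset of $\mathbb C^-$, (4.6) shows that $\varepsilon_k$ decays geometrically in the number of shifts, independently of $X^{(k)}$.

**Theorem 15** *Let Assumption 1 hold, let $X^{(0)}$ be any symmetric matrix, and consider the iteration (5.1).*

*(i) If $h_k\to0$, $\sum_kh_k=\infty$, and $\varepsilon_k\to0$, then $X^{(k)}\to X_*$.*

*(ii) Let $h_k=h\le b\omega$ and $\varepsilon_k\le h/(16b)$ for all $k$. Then, for all $k\ge N_h:=\lceil8b\Psi(X^{(0)})/h\rceil$, the matrix $A^{(k)}$ is stable, $\lambda_k=1$, $\|X^{(k)}-X_*\|_{\rm tr}\le h/(2b)$, and*

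$$\|X^{(k+1)}-X_*\|_{\rm tr}\le\frac1{2\omega}\|X^{(k)}-X_*\|_{\rm tr}^2+2\varepsilon_k. \tag{5.2}$$

*For $X^{(0)}=0$ and $h=b\omega$, one has $N_h\le\lceil96\,\|H\|_2\|B\|_2^2\operatorname{tr}X_*\rceil$.*

*Proof.* By Theorem 13, the defect in step $k$ is at most $\varepsilon_k$.

(i) Fix $\delta>0$. For large $k$, we have $8\varepsilon_k\le\delta$ and $h_k\le b\min\{\omega,\delta\}$. By Lemma 5(ii), $\Psi$ then decreases by at least $h_k/(4b)$ in every step that starts with $\Psi\ge\delta$. Since $\sum_kh_k=\infty$, it falls below $\delta$. By the same lemma, it never exceeds $\delta$ afterwards. As $\delta$ was arbitrary, $\Psi(X^{(k)})\to0$.

(ii) Put $\delta=h/(2b)$, so that $8\varepsilon_k\le\delta\le\omega/2$. By Lemma 5(ii), every step that starts with $\Psi\ge\delta$ decreases $\Psi$ by at least $h/(8b)$. Hence $\|X^{(k)}-X_*\|_{\rm tr}\le\delta$ for some $k\le N_h$.

Whenever this bound holds, Lemma 6 shows that $A^{(k)}$ is stable and

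$$\|\widetilde X^{(k+1)}-X_*\|_{\rm tr}\le\frac1{2\omega}\|X^{(k)}-X_*\|_{\rm tr}^2+2\varepsilon_k\le\frac\delta2 .$$

Thus $\|S^{(k)}B\|_F\le\frac32b\delta<h$, so $\lambda_k=1$. The claims follow by induction.

Finally, $A_*^TX_*+X_*A_*=-C^TC-X_*BB^TX_*$ and (2.2) give $\|X_*B\|_H^2\le\operatorname{tr}X_*$. Hence $\Psi(0)\le3\operatorname{tr}X_*$, which gives the last bound. □

**Remark 16** *Let $X^{(0)}=0$, $h=b\omega$, $0<\mathrm{tol}\le\omega/4$, and $\varepsilon_k\le\mathrm{tol}/4$. By (5.2), the error after $N_h+i$ steps is at most $\max\{\omega2^{-2^i},\mathrm{tol}\}$. So*

$$\lceil96\,\|H\|_2\|B\|_2^2\operatorname{tr}X_*\rceil+\lceil\log_2\log_2(\omega/\mathrm{tol})\rceil$$

*Newton steps reach the accuracy $\mathrm{tol}$. For a fixed problem and shifts from a fixed compact subset of $\mathbb C^-$, each of them needs $O(\log(1/\mathrm{tol}))$ ADI steps. Unlike the parameters of Algorithm 1, this choice of radius and number of shifts depends on constants of the problem.*

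### 5.2 Implementation

The safeguards of Algorithm 1 use only quantities that are cheap in the low-rank implementation of [3, Sec. 5]. The feedback change $S^{(k)}B$ is already accumulated there during the ADI iteration, and the residual factorizations are valid for every $\lambda_k\in(0,1]$. The only additional quantities are $\rho_k$ and the scalars

$$\operatorname{tr}\widetilde X_\ell=\sum_{j\le\ell}s_j\|V_j\|_F^2,\qquad\operatorname{tr}X^{(k+1)}=(1-\lambda_k)\operatorname{tr}X^{(k)}+\lambda_k\operatorname{tr}\widetilde X^{(k+1)}.$$

They cost $O(n(p+r))$ operations per ADI step. The algorithm never tests stability and never forms $H$, $Y$, or $\Psi$.

## 6 Examples

We show that the basic method needs safeguards. For $a,\gamma>0$, let

$$A=\begin{bmatrix}-1&\gamma\\-a&0\end{bmatrix},\qquad B=\begin{bmatrix}b_1\\b_2\end{bmatrix},\qquad C=\begin{bmatrix}-2&\gamma\end{bmatrix},\qquad X^{(0)}=0 .$$

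The matrix $A$ is stable. Hence Assumption 1 holds and $X^{(0)}$ is stabilizing. Also $R_0=4+\gamma^2$. One ADI step with shift $-1$ gives $\widetilde X^{(1)}=\operatorname{diag}(2,0)$ and $L^{(1)}=\operatorname{diag}(0,\gamma^2)$. For any fixed $\eta_0>0$, condition (3.2) holds if $\gamma$ is small. The full step gives

$$\mathcal R(X^{(1)})=\begin{bmatrix}-4b_1^2&0\\0&\gamma^2\end{bmatrix},\qquad A^{(1)}=\begin{bmatrix}-1-2b_1^2&\gamma\\-a-2b_1b_2&0\end{bmatrix}.$$

**Example 17 (Breakdown)** Fix any $\bar\eta\in(0,1)$, $\alpha\in(0,1-\bar\eta)$, and $\eta_0\in(0,\bar\eta]$. Take $a=b_1=\gamma^2$ and $b_2=-1$, and let $\gamma\to0$. Then $R_1=\gamma^2(1+o(1))$, so the full step satisfies (3.3).

The characteristic polynomial of $A^{(1)}$ is $\mu^2+(1+2\gamma^4)\mu-\gamma^3$. It has a root $\mu\in(0,\gamma^3)$, with eigenvector $v=(\gamma/(1+2\gamma^4+\mu),\,1)^T$. We have $\|v\|_2\to1$ and $Cv=-\gamma(1+o(1))$. Every $\widetilde X^{(2)}\succeq0$ satisfies

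$$v^TL^{(2)}v=2\mu\,v^T\widetilde X^{(2)}v+\|G^Tv\|_2^2\ge(Cv)^2 .$$

Hence $\|L^{(2)}\|_F\ge(1+o(1))R_1>\bar\eta R_1$ for small $\gamma$, uniformly in $\widetilde X^{(2)}$. At $k=1$, no positive semi-definite trial solution satisfies (3.2), whichever solver is used. This answers the well-posedness question of [3, Sec. 3.3] in the negative.

**Example 18 (Stagnation)** Let $0<\alpha<3/4$, $\max\{0,1-2\alpha\}<\bar\eta<1-\alpha$, and $\eta_k=\bar\eta$. Fix $\theta$ with $1-\bar\eta<\theta<\min\{1,2\alpha\}$. Take $a=1/(4\gamma)$, $b_1=1/2$, and $b_2=-5/(4\gamma)$, with $\gamma$ small. Since $R_1\to1<4(1-\alpha)$ as $\gamma\to0$, the first full step satisfies (3.3).

The vector $w=(1,2\gamma)^T$ obeys $w^TA^{(1)}=\frac12w^T$ and $B^Tw=-2$. For $X(t)=X^{(1)}+tww^T$, it follows that

$$\mathcal R(X(t))=\mathcal R(X^{(1)})+g(t)ww^T,\qquad g(t)=t-4t^2\le\tfrac1{16}.$$

The $(1,1)$ entry shows that $\|\mathcal R(X(t))\|_F\ge1-g(t)\ge15/16$.

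Suppose that $X^{(k)}=X(t)$ with $0\le t<1/8$, as is the case for $k=1$. Choose the trial solution $X(t+s)\succeq0$, where $s=\theta(1-g(t))/g'(t)>0$. Then $L^{(k+1)}=\mathcal R(X^{(1)})+(g(t)+sg'(t))ww^T$, so

$$\|L^{(k+1)}\|_F=(1-\theta)(1-g(t))+O(\gamma)$$

uniformly in $t$. Since $1-\theta<\bar\eta$, condition (3.2) holds for small $\gamma$.

Let $\lambda_k$ be any step size with (3.3), and put $u=\lambda_ks$. The function $y\mapsto\|\mathcal R(X^{(1)})+yww^T\|_F$ has Lipschitz constant $\|w\|_2^2$. It decreases for $y\le1/16$, because it is convex and its minimizer $(1-4\gamma^4)/\|w\|_2^4$ is close to one. Therefore (3.3) forces $g(t+u)>g(t)$ and

$$\|w\|_2^2\,u\,(g'(t)-4u)\ge\alpha\lambda_k(1-g(t))=\frac\alpha\theta\,u\,g'(t).$$

For small $\gamma$ we have $\alpha/(\theta\|w\|_2^2)>1/2$. Hence $u<g'(t)/8=1/8-t$.

By induction, the basic method runs forever with semi-definite trial solutions and $R_k\ge15/16$, for every line search that satisfies (3.3). The trial solutions for $k\ge1$ are permitted by Theorem 7, but we do not claim that they are ADI iterates.

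By Theorem 9, Algorithm 1 converges for the data of both examples.

## 7 Conclusions

Stabilizing iterates are not needed for the convergence of inexact Newton-ADI methods. Positive semi-definiteness of the ADI residual, together with a limit on the change of the feedback, takes their place. For stabilizable and detectable data and admissible shifts, the safeguarded method converges from every positive semi-definite initial matrix, and after finitely many steps it coincides with the method of [3]. The examples show that the unmodified method has no such guarantee.

The analysis assumes exact arithmetic and exact solution of the shifted linear systems, and we have not carried out numerical experiments. Efficient choices of the sequences (3.4) and the effect of rounding errors in a divergent ADI run remain to be studied.
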